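# From Certificate to Comparison: A Sharp Lévy–Gromov Inequality for Graphs with Positive Hall Surplus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercube $Q_D$ is extremal for the diameter and spectral-gap bounds of Ollivier–Ricci curvature. We show that, under a local matching condition, it is also the model space for vertex isoperimetry. Harper's inequality for $Q_D$, in normalized measure and interpolated linearly between Hamming balls, holds on every finite connected graph whose edges have *Hall surplus* at least $1/D$. This covers graphs without 3- and 5-cycles of Lin–Lu–Yau (LLY) curvature at least $2/D$, triangle-free graphs of Balanced Forman curvature at least $2/D$, and $D$-regular graphs whose cross-edge graphs have perfect matchings. Among $D$-regular graphs with this surplus, nontrivial equality forces a Hamming ball in $Q_D$. For regular graphs that are triangle-free or have such matchings, we also prove the Gaussian Lévy–Gromov inequality with the optimal constant $\sqrt{2\kappa}$, asymptotically as the least LLY curvature $\kappa>0$ tends to zero. The value of the curvature alone does not suffice: there are $d$-regular graphs of LLY curvature at least $2/d$ in which a set of measure close to $1/2$ has boundary $4/(d+1)$.

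## 1. Introduction

Lower bounds on Ricci curvature are useful because they compare a space with a model. For Riemannian manifolds the model is the round sphere, and the Lévy–Gromov theorem states that, in normalized volume, no set has a smaller boundary than a spherical cap of the same measure (Gromov, 1980). For Ollivier–Ricci curvature on graphs (Ollivier, 2009), in the normalization of Lin, Lu, and Yau (2011, henceforth LLY), the natural model is the hypercube $Q_D$. It has curvature $2/D$, it attains the diameter and spectral-gap bounds, and its Hamming balls minimize the vertex boundary (Harper, 1966).

The isoperimetric comparison has been missing. A set of measure about $1/2$ in $Q_D$ has vertex boundary of order at least $D^{-1/2}$, whereas the spectral gap yields $D^{-1}$ and the curvature-based inequality of Münch (2023) yields $D^{-3/2}$. The same gap affects combinatorial curvatures. Micaletto and Nigrelli (2026, henceforth MN) bound Ollivier–Ricci curvature by Balanced Forman (BF) curvature and by the matching number of the *cross-edge graph* of an edge, and they list among the limitations of these bounds that they say nothing about isoperimetric profiles.

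### 1.1 The Question

We ask which edgewise certificates force the isoperimetry of the hypercube. Let $\pi$ be the stationary measure of the random walk, $N^r[A]$ the set of vertices within distance $r$ of $A$, and $F_D(k):=2^{-D}\sum_{l\le k}\binom Dl$. The goal is that, for all integers $k,r\ge0$,

$$\pi(A)\ge F_D(k)\quad\Longrightarrow\quad\pi(N^r[A])\ge F_D(k+r).\tag{1.1}$$

A curvature bound of $2/D$ does not imply (1.1) (Proposition 6.5), but the matching behind the bounds of MN does. A perfect matching of the cross-edge graph is a form of the commutativity condition of Plünnecke (1970) from additive combinatorics, with one neighbor to spare. The spare neighbor sharpens Plünnecke's inequality to a discrete Riccati inequality that the binomial coefficients satisfy with equality, and a variational argument turns this into (1.1).

### 1.2 What This Affords

One bipartite matching per edge, or on triangle-free graphs the BF value alone, now certifies a lower bound on the boundary of every vertex set. The quantity that does so is the amount discarded by a positive part in the lower bound of MN (Remark 4.2). The proof uses no symmetry, compression, or induction on dimension, so it also applies to reversible Markov chains with non-product stationary measures (Remark 5.6).

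### 1.3 Contributions

- **(C1)** Every finite reversible chain with Hall surplus at least $1/D$ satisfies (1.1) (Theorem 5.3). Corollary 5.4 states this in terms of LLY curvature when there are no 3- and 5-cycles, of BF curvature when there are no triangles, and of perfect cross-edge matchings.
- **(C2)** For the simple random walk on a $D$-regular graph with this surplus, equality for one nontrivial set characterizes $Q_D$ (Theorem 5.5).
- **(C3)** With nonnegative surplus and LLY curvature at least $\kappa>0$, Gaussian vertex isoperimetry holds at scale $\sqrt\kappa$, with no dependence on degrees (Theorem 6.1). On regular graphs that are triangle-free or have perfect cross-edge matchings, the constant is $\sqrt{2\kappa}$ asymptotically as the least curvature $\kappa$ tends to zero, which is optimal (Theorem 6.3 and Corollary 6.4).
- **(C4)** Without a hypothesis beyond the curvature bound, these boundary estimates fail by a factor of order $\sqrt d$ on $d$-regular graphs (Proposition 6.5).

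Sections 2 and 3 cover earlier work and notation. Section 4 proves the local inequalities, Section 5 the exact comparison, and Section 6 the results that use curvature contributed by triangles and pentagons. Section 7 lists limitations and open problems. One longer proof is in Appendix A.

## 2. Related Work

*Comparison with the Hypercube.* LLY prove that curvature at least $\kappa$ gives diameter at most $2/\kappa$ and spectral gap at least $\kappa$, and Cushing et al. (2020) study equality in the diameter bound. Gamlath, Liu, Lu, and Yuan prove $|V|\le2^{2/\kappa}$ for graphs without 3- and 5-cycles, and a recent preprint (arXiv:2612.21005) extends this to triangle-free graphs. We know of no earlier extension of Harper's inequality to graphs defined by an Ollivier or Forman curvature bound.

*Isoperimetry from Discrete Curvature.* Under nonnegative Ollivier curvature, Münch (2023) deduces Gaussian edge isoperimetry from Gaussian concentration. His bound carries the least transition probability as a factor, which is $1/d$ on a $d$-regular graph. Nonnegative Ollivier *sectional* curvature, which implies nonnegative surplus, yields entropy inequalities (Münch, 2023; Caputo, Münch, and Salez, 2025). Klartag et al. (2016) prove Buser-type inequalities under Bakry–Émery curvature. Benson, Ralli, and Tetali (2018) study the growth of distance shells around a separator; see also Chen, Chen, and Zhang (2026).

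*Plünnecke's Inequality.* Lemma 4.3 with zero surplus is a weighted form of the two-level step in the proof of Plünnecke's inequality by Petridis (2011), and our double count follows his. The surplus term, which makes the inequality exact on the hypercube, is our addition. The choice of a subset of least growth in Theorem 6.1 is from Petridis (2012).

*Continuous Methods.* Section 5 is a discrete counterpart of the second-variation approach to isoperimetric profiles (Bavard and Pansu, 1986; Bayle, 2004). Theorem 6.1 follows the route of Milman (2010) from concentration to isoperimetry. The Gaussian Lévy–Gromov inequality for diffusions is due to Bakry and Ledoux (1996). Lemma 6.2 adapts the maximum principle of Borell (2003), and the estimate it propagates is modeled on the isoperimetric Harnack inequality of Bakry, Gentil, and Ledoux (2015).

## 3. Preliminaries

Throughout, $G=(V,E)$ is a finite connected simple graph with at least two vertices. Let $P$ be a Markov kernel, reversible with respect to a probability measure $\pi$, such that for $x\ne y$ we have $P(x,y)>0$ exactly when $(x,y)\in E$. Put $\Delta:=P-\mathrm{Id}$. Statements about graphs refer to the *simple random walk*, for which $P(x,\cdot)$ is uniform on the $d_x$ neighbors of $x$ and $\pi(x)=d_x/(2|E|)$.

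For $X\subseteq V$, let $N(X)$ be the set of vertices with a neighbor in $X$, let $N[X]:=X\cup N(X)$, and let $\partial X:=N[X]\setminus X$. We write $\Phi$ for the standard normal distribution function and $I:=\Phi'\circ\Phi^{-1}$. Table 1 lists the statistics of an edge.

| Symbol | Definition |
|---|---|
| $a$, $b$ | $\min\{d_i,d_j\}$ and $\max\{d_i,d_j\}$ |
| $t_{ij}$ | number of triangles containing $(i,j)$ |
| $\mathcal U_i$, $\mathcal U_j$ | $N(i)\setminus N[j]$ and $N(j)\setminus N[i]$ |
| $H_{ij}$, $M_{ij}$ | cross-edge graph (the edges between $\mathcal U_i$ and $\mathcal U_j$) and its matching number |
| $\square_{ij}$ | $\Xi/(\gamma b)$, where $H_{ij}$ has $\Xi$ non-isolated vertices and maximum degree $\gamma$; zero if $\gamma=0$ |

*Table 1: Statistics of an edge $(i,j)$.*

The BF curvature (Topping et al., 2022) is zero if $a=1$, and otherwise

$$\kappa_{\rm BF}(i,j):=\tfrac2a+\tfrac2b-2+\left(\tfrac2b+\tfrac1a\right)t_{ij}+\square_{ij}.$$

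With $m_x^\epsilon:=(1-\epsilon)\delta_x+\epsilon P(x,\cdot)$, the LLY curvature is $\kappa_{\rm LLY}(i,j):=\lim_{\epsilon\downarrow0}(1-W_1(m_i^\epsilon,m_j^\epsilon))/\epsilon$. By weak duality, every 1-Lipschitz $f$ with $f(j)-f(i)=1$ satisfies

$$\kappa_{\rm LLY}(i,j)\le\Delta f(i)-\Delta f(j).\tag{3.1}$$

**Definition 3.1 (Hall Surplus).** For an ordered edge $(i,j)$, let

$$\eta(i,j):=\min_{\varnothing\ne X\subseteq\mathcal U_i}\big[P(j,N(X))-P(i,X)\big],$$

with $\eta(i,j):=+\infty$ if $\mathcal U_i=\varnothing$. The *Hall surplus* $\eta_G$ is the minimum over all ordered edges.

Nonnegative sectional curvature means that, on every edge, $m_i^{1/2}$ and $m_j^{1/2}$ can be coupled at distance at most one. Such a coupling sends $X$ into $N(X)$, so it implies $\eta_G\ge0$.

We use three known results.

**Lemma 3.2 (Bourne et al., 2018).** For the simple random walk, $1-W_1(m_i^\epsilon,m_j^\epsilon)=\epsilon\,\kappa_{\rm LLY}(i,j)$ whenever $0\le\epsilon\le b/(b+1)$.

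On a $d$-regular graph, the case $\epsilon=d/(d+1)$ is an assignment problem and gives

$$d\,\kappa_{\rm LLY}(i,j)=d+1-C_{ij},\tag{3.2}$$

where $C_{ij}$ is the least value of $\sum_x\operatorname{dist}(x,\sigma(x))$ over bijections $\sigma:\mathcal U_i\to\mathcal U_j$.

**Lemma 3.3 (MN).** Every edge satisfies $\square_{ij}\le2M_{ij}/b$.

**Lemma 3.4 (Jost, Münch, and Rose, 2019).** If $\kappa_{\rm LLY}\ge\kappa>0$ on every edge, then $\pi\{f-\mathbb E_\pi f\ge s\}\le e^{-\kappa s^2}$ for every 1-Lipschitz $f$ and every $s\ge0$.

## 4. Local Bounds from the Hall Surplus

We first bound the surplus by the usual curvatures and then show how it constrains three consecutive layers of vertices.

**Proposition 4.1 (Certificates for the Surplus).** For the simple random walk and every ordered edge $(i,j)$:

1. $\eta(i,j)\ge\eta^\square_{ij}:=\frac1a+\frac1b+\frac{t_{ij}+M_{ij}}b-1$. In particular, $\eta(i,j)\ge\kappa_{\rm BF}(i,j)/2$ if $t_{ij}=0$ and $a\ge2$, and $\eta(i,j)\ge1/d_i$ if $H_{ij}$ has a perfect matching.
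2. If $(i,j)$ lies on no cycle of length 3 or 5, then $\eta(i,j)\ge\kappa_{\rm LLY}(i,j)/2$.
3. If $t_{ij}=0$, then $\eta(i,j)\ge\kappa_{\rm LLY}(i,j)-1/d_i$.

**Proof.** Fix a nonempty $X\subseteq\mathcal U_i$, and write $t:=t_{ij}$ and $M:=M_{ij}$.

(1) A maximum matching of $H_{ij}$ covers some number $k\le M$ of vertices of $X$, and $|X|\le k+|\mathcal U_i|-M$. Their $k$ partners and the vertex $i$ lie in $N(X)\cap N(j)$. Since $|\mathcal U_i|=d_i-1-t$,

$$P(j,N(X))-P(i,X)\ge\frac1{d_j}+k\Big(\frac1{d_j}-\frac1{d_i}\Big)+\frac{1+t+M}{d_i}-1.$$

This is at least $\eta^\square_{ij}$: use $k\ge0$ if $d_i\ge d_j$, and use $k\le M$ and $t/a\ge t/b$ otherwise. If $t=0$ and $a\ge2$, Lemma 3.3 gives $\kappa_{\rm BF}(i,j)\le2\eta^\square_{ij}$. A perfect matching forces $a=b$ and $t+M=b-1$, so that $\eta^\square_{ij}=1/b$.

(2) Let $f:=\operatorname{dist}(\cdot,X)$, so $f(i)=1$, $f(j)=2$, and $\Delta f(i)\le1-2P(i,X)$. A vertex $y\in N(j)\setminus N(X)$ has $f(y)=3$. Indeed, a path of length two from $y$ to $X$ would close a triangle on $(i,j)$ if it passed through $i$, and a 5-cycle otherwise. Hence $\Delta f(j)=1-2P(j,N(X))$, and (3.1) applies.

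(3) Let $f:=0$ on $X$, $f:=2$ on $N[j]\setminus N(X)$, and $f:=1$ elsewhere. This function is 1-Lipschitz. As $t=0$, we have $\Delta f(i)=1/d_i-P(i,X)$ and $\Delta f(j)=-P(j,N(X))$, and (3.1) applies. ∎

**Remark 4.2.** The lower bound of MN on the non-lazy curvature is $t_{ij}/b-[A^\square_{ij}]_+-[B^\square_{ij}]_+$, where $A^\square_{ij}=-\eta^\square_{ij}$. A positive value of $\eta^\square_{ij}$ is therefore exactly what the first positive part discards.

For $\eta\ge0$, define

$$\mathcal R_\eta(\lambda_-,\lambda_+):=\lambda_-\lambda_++\eta\,(\lambda_-+\lambda_++2\lambda_-\lambda_+).$$

It is strictly increasing in either argument when the other is positive.

**Lemma 4.3 (Separator Inequality).** Suppose $\eta_G\ge\eta\ge0$. Let $A,S,B$ be disjoint sets with $S\ne\varnothing$, with no edge between $A$ and $B$, and with $N(A)\cap N(B)\subseteq S$. Suppose that $\lambda_-,\lambda_+>0$ satisfy

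$$\pi(N(U)\cap A)\ge\lambda_-\pi(U),\qquad\pi(N(U)\cap B)\ge\lambda_+\pi(U)\qquad\text{for all }U\subseteq S.\tag{4.1}$$

Then $\mathcal R_\eta(\lambda_-,\lambda_+)\le1$. If equality holds and $\eta>0$, both inequalities in (4.1) are equalities at $U=S$.

**Proof.** For $v\in S$, let $\alpha(v):=P(v,A)$ and $\beta(v):=P(v,B)$, which are positive by (4.1). Let $\bar\alpha$ and $\bar\beta$ be their $\pi$-averages over $S$.

Take adjacent $v\in S$ and $w\in B$. The set $X:=N(v)\cap A$ is nonempty and disjoint from $N[w]$, and $N(X)\cap N[w]\subseteq S$. Definition 3.1 for the edge $(v,w)$ therefore gives $P(w,S)\ge\alpha(v)+\eta$. By reversibility, and by (4.1) applied to the level sets of $\alpha$,

$$\pi(S)\bar\beta=\int_0^\infty\pi\{w\in B:P(w,S)>s\}\,ds\ \ge\ \lambda_+\int_0^\infty\pi\{v\in S:\alpha(v)+\eta>s\}\,ds.\tag{4.2}$$

Thus $\bar\beta\ge\lambda_+(\bar\alpha+\eta)$, and by symmetry $\bar\alpha\ge\lambda_-(\bar\beta+\eta)$. With $\sigma:=\bar\alpha+\bar\beta\le1$,

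$$\mathcal R_\eta(\lambda_-,\lambda_+)\le\mathcal R_\eta\Big(\frac{\bar\alpha}{\bar\beta+\eta},\frac{\bar\beta}{\bar\alpha+\eta}\Big)=\frac{\bar\alpha\bar\beta+\eta\sigma^2+\eta^2\sigma}{\bar\alpha\bar\beta+\eta\sigma+\eta^2}\le1.$$

Equality forces equality in (4.2) and in its mirror image. For $0<s<\eta$, the two sets in (4.2) are $N(S)\cap B$ and $S$, which gives the last claim. ∎

The first consequence is a discrete form of the Heintze–Karcher comparison for parallel hypersurfaces.

**Proposition 4.4 (Riccati Inequality).** Suppose $\eta_G\ge\eta\ge0$. For a nonempty $X\subseteq V$, let $L_k$ be the set of vertices at distance $k$ from $X$. For $k\ge1$ with $L_k\neq\varnothing$, let

$$\rho_k:=\max_{\varnothing\ne T\subseteq L_k}\frac{\pi(T)}{\pi(N(T)\cap L_{k-1})}.$$

If $L_{k+1}\ne\varnothing$, then

$$\frac1{1+\rho_{k+1}}\ge\frac1{1+\rho_k}+\frac\eta{1+\eta}.$$

In particular, $\rho_k$ is nonincreasing and $\pi(L_k)\le\rho_1^{k-1}\pi(L_1)$.

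**Proof.** Let $T$ attain $\rho_{k+1}$, and put $A:=L_{k-1}$, $S:=N(T)\cap L_k$, and $B:=T$. For $U\subseteq S$, all neighbors of $T\setminus N(U)$ in $L_k$ lie in $S\setminus U$, so $\pi(T\setminus N(U))\le\rho_{k+1}\pi(S\setminus U)$. Subtracting this from $\pi(T)=\rho_{k+1}\pi(S)$ gives $\pi(N(U)\cap T)\ge\rho_{k+1}\pi(U)$.

Lemma 4.3 thus applies with $\lambda_-=1/\rho_k$ and $\lambda_+=\rho_{k+1}$. It yields $\rho_k-\rho_{k+1}\ge\eta(1+2\rho_{k+1}+\rho_k\rho_{k+1})$, which rearranges to the claim. ∎

For a vertex of $Q_D$ we have $\eta=1/D$ and $1/(1+\rho_k)=k/(D+1)$, so every step is an equality.

## 5. Bounding the Isoperimetric Profile by the Hall Surplus

A *profile* is a continuous, concave, nondecreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(z)>z$ on $(0,1)$. For $z\in(0,1)$, let $z^-:=\min\{y\in[0,1]:\varphi(y)\ge z\}$ and

$$q_0:=z-z^-,\qquad q_1:=\varphi(z)-z,\qquad q_2:=\varphi(\varphi(z))-\varphi(z).$$

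These are the masses of three consecutive layers in the model, and $q_0,q_1>0$. Put $\lambda_-(z):=q_0/q_1$ and $\lambda_+(z):=q_2/q_1$. The *deficit* of a nonempty set is $\operatorname{def}(A):=\varphi(\pi(A))-\pi(N[A])$.

**Lemma 5.1 (First Variation).** Let $A$ maximize the deficit among nonempty sets, and suppose that $\operatorname{def}(A)\ge0$ and $N[A]\ne V$. Then (4.1) holds for $S:=\partial A$, $B:=V\setminus N[A]$, and $\lambda_\pm:=\lambda_\pm(\pi(A))$. If $A$ is maximal under inclusion among the maximizers, the second inequality in (4.1) is strict for every nonempty $U$.

**Proof.** Let $z:=\pi(A)$, let $U\subseteq S$, and let $u:=\pi(U)$. Then $u\le\pi(S)=q_1-\operatorname{def}(A)\le q_1$.

The set $N[A\cup U]$ is the disjoint union of $N[A]$ and $N(U)\cap B$. From $\operatorname{def}(A\cup U)\le\operatorname{def}(A)$ and concavity,

$$\pi(N(U)\cap B)\ge\varphi(z+u)-\varphi(z)\ge u\,q_2/q_1.$$

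The first step is strict if $A$ is maximal and $U\ne\varnothing$.

Now let $w:=\pi(N(U)\cap A)$. If $w\ge q_0$, then $w\ge u\,q_0/q_1$. Otherwise $A':=A\setminus N(U)$ is nonempty, and $N[A']\subseteq N[A]\setminus U$. From $\operatorname{def}(A')\le\operatorname{def}(A)$ and concavity,

$$u\le\varphi(z)-\varphi(z-w)\le\frac w{q_0}\big(\varphi(z)-\varphi(z^-)\big)\le\frac{w\,q_1}{q_0}.\qquad∎$$

**Proposition 5.2 (Comparison Principle).** Suppose $\eta_G\ge\eta\ge0$, and let $\varphi$ be a profile with $\mathcal R_\eta(\lambda_-(z),\lambda_+(z))\ge1$ for all $z\in(0,1)$. Then $\pi(N[A])\ge\varphi(\pi(A))$ for every nonempty $A$.

**Proof.** Otherwise the largest deficit is positive. Take a maximizer $A$ that is maximal under inclusion, and let $z:=\pi(A)$. Then $N[A]\ne V$, and $\partial A\neq\varnothing$ by connectivity. Since $\partial A$ has finitely many subsets, Lemma 5.1 gives (4.1) with $\lambda_-=\lambda_-(z)>0$ and some $\lambda_+>\lambda_+(z)$. Hence $\mathcal R_\eta(\lambda_-,\lambda_+)>1$, contrary to Lemma 4.3. ∎

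For an integer $D\ge1$, let $p_k:=2^{-D}\binom Dk$, with $p_k:=0$ for $k\notin\{0,\dots,D\}$. Extend $F_D(k)=\sum_{l\le k}p_l$ to $\mathbb R$ by linear interpolation. The *Harper profile* is defined by

$$\varphi_D(F_D(x)):=F_D(x+1),\qquad-1\le x\le D.$$

Its successive slopes $p_{k+1}/p_k$, for $0\le k\le D$, decrease to zero, so it is a profile.

**Theorem 5.3 (Discrete Lévy–Gromov Inequality).** Let $A\subseteq V$ be nonempty.

1. If $\eta_G\ge1/D$ for an integer $D\ge1$, then $\pi(N[A])\ge\varphi_D(\pi(A))$. In particular, (1.1) holds. Hamming balls in $Q_D$ give equality.
2. If $\eta_G\ge\eta>0$, then $\Phi^{-1}(\pi(N[A]))\ge\Phi^{-1}(\pi(A))+\sqrt{2\log(1+2\eta)}$.

**Proof.** We check the hypothesis of Proposition 5.2.

(1) Expanding shows that $\mathcal R_{1/D}(q_0/q_1,q_2/q_1)\ge1$ is equivalent to

$$\sqrt{\big((D+2)q_0+q_1\big)\big((D+2)q_2+q_1\big)}\ \ge\ (D+1)\,q_1.\tag{5.1}$$

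The geometric mean is concave, so the nonnegative triples satisfying (5.1) form a convex cone. For $0\le k\le D$,

$$(D+2)\frac{p_{k-1}}{p_k}+1=(D+1)\frac{k+1}{D-k+1},\qquad(D+2)\frac{p_{k+1}}{p_k}+1=(D+1)\frac{D-k+1}{k+1}.$$

Hence $\mathbf p_k:=(p_{k-1},p_k,p_{k+1})$ lies in the cone, and so does $\mathbf p_{D+1}=(p_D,0,0)$.

Write $z=F_D(x)$ with $x=k-1+\theta$, $0\le k\le D$, and $\theta\in[0,1]$. Then $q_l=F_D(x+l)-F_D(x+l-1)$ for $l=0,1,2$, that is, $(q_0,q_1,q_2)=(1-\theta)\mathbf p_k+\theta\,\mathbf p_{k+1}$. This proves (5.1). Iterating the resulting inequality gives (1.1).

(2) For $h>0$, the map $\varphi(z):=\Phi(\Phi^{-1}(z)+h)$ is a profile, since its derivative at $z=\Phi(x)$ is $e^{-hx-h^2/2}$. Its layer masses are $q(x-h)$, $q(x)$, and $q(x+h)$, where

$$q(x):=\Phi(x+h)-\Phi(x)=e^{-x^2/2}\int_0^he^{-xs}\,\Phi'(s)\,ds.$$

The integral is log-convex in $x$, so $\lambda_-\lambda_+\ge g^2$ with $g:=e^{-h^2/2}$. Therefore $\mathcal R_\eta(\lambda_-,\lambda_+)\ge(1+2\eta)g^2+2\eta g$, which equals $1$ when $g=1/(1+2\eta)$. ∎

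**Corollary 5.4 (Harper's Inequality from Curvature).** Let $D\ge1$ be an integer. The simple random walk satisfies $\pi(N[A])\ge\varphi_D(\pi(A))$ for all nonempty $A$ in each of the following cases:

1. $G$ has no cycle of length 3 or 5 (for instance, $G$ is bipartite), and $\kappa_{\rm LLY}\ge2/D$ on every edge;
2. $G$ is triangle-free, and $\kappa_{\rm BF}\ge2/D$ on every edge;
3. $G$ is $D$-regular, and every cross-edge graph has a perfect matching.

**Proof.** In each case $\eta_G\ge1/D$ by Proposition 4.1. ∎

The first two cases need no regularity, and the third allows any number of triangles.

**Theorem 5.5 (Rigidity).** Let $G$ be $D$-regular with $\eta_G\ge1/D$ for the simple random walk. If a nonempty $A$ with $N[A]\ne V$ satisfies $\pi(N[A])=\varphi_D(\pi(A))$, then $G\cong Q_D$ and $A$ is a Hamming ball.

**Proof.** By Theorem 5.3, $A$ maximizes the deficit. Let $z:=\pi(A)$ and $S:=\partial A$. Then $\pi(S)=q_1$, and $q_2>0$ because $\varphi_D(z)<1$. By Lemma 5.1 and (5.1), equality holds in Lemma 4.3, so $\pi(N(S)\cap A)=q_0$.

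The set $A':=A\setminus N(S)$ therefore has measure $z^-$, and $N[A']\subseteq A$. If $z^->0$, then $\varphi_D(z^-)=z$, so Theorem 5.3 gives $N[A']=A$ and $A'$ again attains equality. Each such step lowers $F_D^{-1}(z)$ by one. We thus reach a nonempty $A_0$ with $A=N^k[A_0]$ and $\pi(A_0)\le\varphi_D(0)=2^{-D}$. In particular, $|V|\ge2^D|A_0|$.

Now apply Proposition 4.4 to any single vertex. Since $\rho_1=D$, it gives $1/(1+\rho_k)\ge k/(D+1)$, and hence $|L_k|\le\binom Dk$ for all $k$. So $|V|=2^D$, the set $A_0$ is a single vertex, and $|L_2|=\binom D2$ around every vertex.

By Definition 3.1 with $|X|=1$, each vertex of $L_2$ has at least two neighbors in $L_1$. At most $D(D-1)$ edges join $L_1$ to $L_2$. It follows that $G$ is triangle-free and that vertices at distance two have exactly two common neighbors. A connected $D$-regular graph on $2^D$ vertices in which distinct vertices have zero or two common neighbors is $Q_D$ (Mulder, 1979). ∎

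Regularity is needed: the path on three vertices has surplus $1/2$, and a leaf attains equality for $D=2$.

**Remark 5.6 (Examples).** Case 3 of Corollary 5.4 includes the Johnson and Hamming graphs. It also includes every triangle-free graph in which all pairs at distance two have the same number $c\ge2$ of common neighbors, since $H_{ij}$ is then $(c-1)$-regular.

For a weighted example, let $\pi(x)\propto\exp(\sum_{k<l}J_{kl}x_kx_l)$ on $\{\pm1\}^n$, with $J$ symmetric and $\max_k\sum_{l\neq k}|J_{kl}|\le\theta<1/6$. The Metropolis chain flips coordinate $k$ with probability $n^{-1}\min\{1,\pi(x^k)/\pi(x)\}\ge e^{-2\theta}/n$, where $x^k$ is the flipped state. Flipping another coordinate $l$ changes this probability by at most $4|J_{kl}|/n$. Hence $\eta_G\ge(e^{-2\theta}-4\theta)/n\ge(1-6\theta)/n$, and this Ising measure satisfies (1.1) with $D=\lceil n/(1-6\theta)\rceil$.

## 6. Curvature Carried by Triangles and Pentagons

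Triangles and pentagons can raise the curvature without raising the surplus. Nonnegative surplus is enough to make this additional curvature count.

**Theorem 6.1 (Degree-Free Gaussian Isoperimetry).** If $\eta_G\ge0$ and $\kappa_{\rm LLY}\ge\kappa>0$ on every edge, then every $A$ with $0<\pi(A)\le1/2$ satisfies

$$\pi(\partial A)\ge\tfrac15\,\pi(A)\sqrt{\kappa\log(1/\pi(A))}.$$

**Proof.** Let $X$ minimize $K:=\pi(N[X])/\pi(X)$ among nonempty subsets of $A$. Then $K>1$. For $T\subseteq\partial X$, the set $Y:=X\setminus N(T)$ satisfies $K\pi(Y)\le\pi(N[Y])\le K\pi(X)-\pi(T)$. Thus $\rho_1\le K$, and Proposition 4.4 gives $\pi(N^r[X])\le K^r\pi(X)$.

Put $y:=\log(1/\pi(X))\ge\log2$ and $r:=\lfloor(y-\log\frac43)/\log K\rfloor$. The function $\operatorname{dist}(\cdot,X)$ vanishes on $X$ and is at least $r+1$ on a set of measure at least $1/4$. Applying Lemma 3.4 to it and to its negative gives $(r+1)\sqrt\kappa\le\sqrt y+\sqrt{\log4}$. Hence

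$$\frac{\pi(\partial A)}{\pi(A)}\ge K-1\ge\log K\ge\sqrt\kappa\,\frac{y-\log\frac43}{\sqrt y+\sqrt{\log4}}\ge\frac{0.58}{1+\sqrt2}\sqrt{\kappa y}.$$

Finally, $y\ge\log(1/\pi(A))$. ∎

For the optimal constant we consider a sequence of chains, with parameters $\kappa>0$ and $\nu\ge0$, under the following hypothesis:

> **(H)** We have $\kappa\to0$ and $\nu=o(\sqrt\kappa)$. On every edge, $m_i^{1/2}$ and $m_j^{1/2}$ have a coupling whose distance $\ell'$ satisfies $\mathbb E\,\ell'\le1-\kappa/2$ and $\mathbb E(\ell'-1)_+\le\nu$.

Write $h:=\sqrt{2\kappa}$. All error terms below are uniform over sets and functions.

**Lemma 6.2 (Functional Form).** Assume (H), and fix $C,R,M>0$. Every $Ch$-Lipschitz function $u:V\to[-M,M]$ satisfies

$$\Phi^{-1}\big(\mathbb E_\pi\Phi(u+R)\big)\ge\Phi^{-1}\big(\mathbb E_\pi\Phi(u)\big)+\frac R{\sqrt{1+C^2}}-o(1).$$

**Proof Sketch.** Run the heat flow from $\Phi(u)$ and from $\Phi(u+R)$, and apply $\Phi^{-1}$ to both solutions. A two-point maximum principle bounds their difference below by an affine function of the distance, on the range of distances where that function is nonnegative. At the end of this range, concentration of the coupled distance supplies the boundary condition. The full proof is in Appendix A. ∎

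**Theorem 6.3 (Gaussian Lévy–Gromov Inequality).** Assume (H).

1. For each fixed $s>0$, $\ \pi(N^{\lfloor s/h\rfloor}[A])\ge\Phi(\Phi^{-1}(\pi(A))+s)-o(1)$.
2. If also $\eta_G\ge0$, then $\ \pi(\partial A)\ge\sqrt{2\kappa}\,\big(I(\pi(A))-o(1)\big)$.

**Proof.** (1) We may assume $A\ne\varnothing$. Fix $m>0$ and $C>2m/s$, put $R:=Cs-2m$, and let

$$u:=\max\{m-Ch\operatorname{dist}(\cdot,A),\,-m-R\}.$$

Then $u=m$ on $A$, and $u+R=-m$ outside $N^{\lfloor s/h\rfloor}[A]$. Therefore

$$\mathbb E_\pi\Phi(u)\ge\pi(A)-\Phi(-m),\qquad\mathbb E_\pi\Phi(u+R)\le\pi(N^{\lfloor s/h\rfloor}[A])+\Phi(-m).$$

Apply Lemma 6.2, and then let $C\to\infty$ and $m\to\infty$ in that order. The claim follows because $R/\sqrt{1+C^2}\to s$ and the map $(z,s')\mapsto\Phi(\Phi^{-1}(z)+s')$ is uniformly continuous on $[0,1]\times[0,s]$.

(2) Suppose that, for some $\varepsilon>0$ and along a subsequence, some set of measure $z$ has boundary at most $h(I(z)-3\varepsilon)$. Take the profile $\varphi(z):=\Phi(\Phi^{-1}(z)+h)$, for which $|\varphi(z)-z-hI(z)|\le h^2$. For small $h$, the largest deficit is at least $2\varepsilon h$. A maximizer $A$, whose measure we now call $z$, thus satisfies

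$$\pi(\partial A)\le h\,(I(z)-\varepsilon).$$

In particular $I(z)\ge\varepsilon$, so $|\Phi^{-1}(z)|$ is bounded in terms of $\varepsilon$. For the layers around $A$, Lemma 5.1 gives $\rho_1\le q_1/q_0\le e^{Kh}$, with $K$ depending only on $\varepsilon$. Part (1) and Proposition 4.4 then give, for each fixed $s>0$,

$$sI(z)-s^2-o(1)\le\pi(N^{\lfloor s/h\rfloor}[A])-z\le s\,e^{Ks}(I(z)-\varepsilon).$$

As $I\le1$, this implies $\varepsilon\le e^{Ks}-1+s+o(1)$, which is false for small $s$. ∎

Hamming balls in $Q_D$, where $\kappa=2/D$, attain both bounds asymptotically by the de Moivre–Laplace theorem.

**Corollary 6.4.** Consider a sequence of graphs with $\kappa:=\min_E\kappa_{\rm LLY}>0$ and $\kappa\to0$.

1. If the graphs are regular, and each is triangle-free or has a perfect matching in every cross-edge graph, then both conclusions of Theorem 6.3 hold.
2. If $\max_E(2+t_{ij})/a=o(\sqrt\kappa)$, then the first conclusion holds, with no assumption of regularity.

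**Proof.** By Lemma 3.2, an optimal coupling of $m_i^{1/2}$ and $m_j^{1/2}$ has $\mathbb E\,\ell'\le1-\kappa/2$. These two measures share mass at most $(2+t_{ij})/(2a)$, so

$$\mathbb E(\ell'-1)_+=\mathbb E(\ell'-1)+\mathbb P(\ell'=0)\le\frac{2+t_{ij}}{2a}.$$

This proves (2).

On a $d$-regular triangle-free graph, (3.2) gives $\kappa\ge1/d$. So we may take $\nu=1/d\le\kappa$, and $\eta_G\ge0$ by Proposition 4.1(3).

With perfect matchings, $\eta_G\ge1/d$, and (3.2) gives $\kappa_{\rm LLY}(i,j)=(2+t_{ij})/d$. Keep the shared mass in place, move $\mathcal U_i$ to $\mathcal U_j$ along the matching, and move the remaining mass from $i$ to $j$. This coupling has $\mathbb E\,\ell'=1-(2+t_{ij})/(2d)$ and $\ell'\le1$, so $\nu=0$. ∎

Some hypothesis beyond the curvature bound is necessary.

**Proposition 6.5 (Curvature Alone Does Not Suffice).** For every odd $d\ge7$, there is a $d$-regular graph with $\kappa_{\rm LLY}\ge2/d$ on every edge and a set $A$ with $\pi(A)=\frac12-\frac2{d+1}$ and $\pi(\partial A)=\frac4{d+1}$.

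**Proof.** Write $d=2m+3$. Take disjoint sets $X_0,X_1,Y_0,Y_1$ of size $m$ and $S_{00},S_{01},S_{10},S_{11}$ of size $2$. Make cliques of $X_0\cup X_1$, $Y_0\cup Y_1$, $S_{00}\cup S_{11}$, and $S_{01}\cup S_{10}$, and join $S_{kl}$ completely to $X_k\cup Y_l$. The graph is $d$-regular, has $2(d+1)$ vertices, and has diameter two. The set $A:=X_0\cup X_1$ has the stated measure and boundary.

By (3.2), it remains to show that $C_{ij}\le d-1$. On an edge inside one of the four cliques, $H_{ij}$ has a perfect matching, so this holds. Every other edge is equivalent by symmetry to one from $X_0$ to $S_{00}$, where $\mathcal U_i=X_1\cup S_{01}$ and $\mathcal U_j=Y_0\cup S_{11}$. Send two vertices of $X_1$ to $S_{11}$ at cost one each, and the other $m$ vertices at cost at most two each. The total is at most $2m+2=d-1$. ∎

For these graphs, the boundary estimates of Theorem 5.3 with $D=d$, and of Theorems 6.1 and 6.3(2), would all be of order $d^{-1/2}$.

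## 7. Discussion

A matching certificate carries more information than the curvature bound it certifies. The graphs of Proposition 6.5 satisfy the same curvature bound as $Q_d$, yet they are split in half by a fraction $O(1/d)$ of their vertices. When that bound is witnessed by perfect matchings, no set expands more slowly than the Harper profile, and only the hypercube attains it nontrivially.

### 7.1 Limitations

**Hypotheses.** The conditions must hold on every edge. The results therefore do not apply to networks with strongly negative edges.

**Volumes.** Theorem 5.3(1) is sharp at the volumes of Hamming balls. Between them, Harper's theorem gives a finer bound on $Q_D$ than linear interpolation.

**Short cycles.** For curvature contributed by triangles and pentagons, the optimal constant is obtained only asymptotically and under (H).

### 7.2 Open Problems

**Pentagons.** Does Corollary 5.4(1) hold for all triangle-free graphs? Proposition 4.1(3) leaves room for negative surplus on irregular edges, where Lemma 4.3 does not apply.

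**Balanced Forman curvature.** Does $\kappa_{\rm BF}\ge\kappa>0$ imply the conclusion of Theorem 6.1 on graphs with triangles, possibly with a smaller constant?

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 6.2

Fix $\varepsilon,L>0$ and put $T:=L/\kappa$. Implicit constants may depend on $C,R,M,\varepsilon,L$.

*Step 1 (coupling).* For $x,y$ at distance $\ell$, glue the couplings of (H) along a geodesic, as in path coupling (Bubley and Dyer, 1997). This gives $Z\sim m_x^{1/2}$ and $Z'\sim m_y^{1/2}$ whose distance $\ell'$ satisfies

$$\mathbb E(\ell'-\ell)\le-\kappa\ell/2,\qquad\mathbb E(\ell'-\ell)_+\le\nu\ell,\qquad|\ell'-\ell|\le2.\tag{A.1}$$

Performing these steps at rate 2 couples two chains $X_t,Y_t$ with generator $\Delta$. With $\ell_t:=\operatorname{dist}(X_t,Y_t)$, the process $e^{\kappa t}\ell_t$ is a supermartingale. Hence $e^{t\Delta}$ contracts Lipschitz constants by $e^{-\kappa t}$, and the spectral gap is at least $\kappa$.

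Define

$$u_t:=\Phi^{-1}\big(e^{t\Delta}\Phi(u)\big),\qquad v_t:=\Phi^{-1}\big(e^{t\Delta}\Phi(u+R)\big).$$

Both take values in $[-M,M+R]$, so both are $O(h)$-Lipschitz. Also let

$$r_t:=\frac{R\,e^{\kappa t}}{Ch},\qquad c_t:=\frac{Ch\,e^{-\kappa t}}{\sqrt{1+C^2(1-e^{-2\kappa t})}}.$$

Then $c_t\le Ch$ and $R/\sqrt{1+C^2}\le c_tr_t\le R$. Moreover $c_t'=-\kappa c_t-c_t^3/2$, so for fixed $\ell$,

$$\frac d{dt}\big[c_t(r_t-\ell)\big]=\kappa c_t\ell-\tfrac12c_t^3(r_t-\ell).\tag{A.2}$$

Call $(t,x,y)$ *admissible* if $0\le t\le T$ and $\ell:=\operatorname{dist}(x,y)\le r_t$.

*Step 2 (boundary condition).* Start the coupling from the pair $(x,y)$ of an admissible triple, so that $\ell=O(1/h)$. By (A.1), the expected upward variation of $\ell_s$ on $[0,T]$ is at most $2\nu\ell T$. The downward variation exceeds the upward variation by at most $\ell$. Jumps have size at most two, so the expected sum of their squares is at most

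$$2\ell+8\nu\ell T=o(1/\kappa).$$

Let $\mathcal M_s$ be the martingale part of $e^{\kappa s}\ell_s$. Then $\ell_t\le r_0+e^{-\kappa t}\mathcal M_t$, and $e^{-2\kappa t}\mathbb E\mathcal M_t^2$ is at most the quantity just displayed. Thus $\mathbb E(\ell_t-r_0)_+=o(1/h)$.

Since $u(Y_t)+R-u(X_t)\ge Ch(r_0-\ell_t)$ and $\Phi$ is increasing and 1-Lipschitz, we get $\Phi(v_t(y))\ge\Phi(u_t(x))-o(1)$. Eventually, therefore,

$$v_t(y)-u_t(x)\ge-\varepsilon/2\quad\text{for all admissible }(t,x,y).\tag{A.3}$$

*Step 3 (maximum principle).* We claim that, eventually,

$$\Gamma(t,x,y):=v_t(y)-u_t(x)-c_t(r_t-\ell)+\varepsilon(1+t/T)>0$$

on all admissible triples. This holds at $t=0$ because $u$ is $Ch$-Lipschitz. If it fails, take a failing triple $(t,x,y)$ with $t$ least.

By (A.3), every failing triple has $r_t-\ell\ge\varepsilon/(2Ch)>2$, so its pair of vertices was already admissible slightly earlier. It follows that $\Gamma\ge0$ on all admissible triples at time $t$, and that $\Gamma=0$ and $\partial_t\Gamma\le0$ at $(t,x,y)$. All pairs in $N[x]\times N[y]$ are admissible at time $t$.

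Write $c:=c_t$, and for the coupling in (A.1) let

$$U:=u_t(Z)-u_t(x),\qquad W:=v_t(Z')-v_t(y),\qquad\xi:=W-U.$$

All three are $O(h)$. Comparing $\Gamma$ at $(x,y)$ with its values at $(Z,Z')$, $(Z,y)$, and $(x,Z')$ gives

$$\xi\ge-c(\ell'-\ell),\qquad U\le c,\qquad W\ge-c.$$

The first of these, together with (A.1) and $c\ell\le R$, yields

$$\mathbb E\xi\ge\kappa c\ell/2,\qquad\mathbb E|\xi|\le\mathbb E\xi+2R\nu.$$

The other two give $|U|\le c+|\xi|$. Since $Z=x$ with probability at least $1/2$,

$$\mathbb EU^2\le c^2/2+O(h)\,\mathbb E|\xi|,\qquad|\mathbb EW^2-\mathbb EU^2|\le O(h)\,\mathbb E|\xi|.$$

Using $\Phi''(s)=-s\,\Phi'(s)$, Taylor expansion of the heat equation gives

$$\partial_tu_t(x)=2\,\mathbb EU-u_t(x)\,\mathbb EU^2+O(h^3),$$

and likewise for $v_t(y)$ with $W$. Because $\Gamma=0$, we have $v_t(y)-u_t(x)\le c(r_t-\ell)$, and the right-hand side lies in $[0,R]$. Hence

$$\begin{aligned}\partial_t\big(v_t(y)-u_t(x)\big)&\ge(2-O(h))\,\mathbb E\xi-\tfrac12c^3(r_t-\ell)-O(h\nu+h^3)\\&\ge\kappa c\ell-\tfrac12c^3(r_t-\ell)-o(\kappa).\end{aligned}$$

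By (A.2), $\partial_t\Gamma\ge\varepsilon\kappa/L-o(\kappa)>0$. This contradiction proves the claim.

*Step 4 (equilibrium).* Taking $t=T$ and $y=x$ gives

$$v_T(x)\ge u_T(x)+\frac R{\sqrt{1+C^2}}-2\varepsilon\qquad\text{for every }x.$$

By the spectral gap, $\Phi(u_T)$ and $\Phi(v_T)$ are each within $e^{-L}$ of their means in $L^2(\pi)$. These means are $\mathbb E_\pi\Phi(u)$ and $\mathbb E_\pi\Phi(u+R)$. So at some vertex both functions are within $\sqrt2\,e^{-L}$ of their means. The Lipschitz constant of $\Phi^{-1}$ on the relevant range depends only on $M$ and $R$. As $L$ and $\varepsilon$ are arbitrary, the lemma follows. ∎
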